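# ROUTING BLOCKS: AN INVERSE THEOREM FOR THE FEEDBACK GAP IN AUTOREGRESSIVE LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Observing the intermediate tokens of an autoregressive generator can make its final token much easier to learn. A recent construction obtains such a gap by hiding an address in an intermediate token. We ask whether any other mechanism can produce a gap, and prove that, up to constants, none can. If trajectories reduce the optimal mistake bound by a factor $r$, then some subclass and prompt set form a *routing block* of endpoint dimension $\Omega(r)$: on each prompt, every trajectory with a non-default endpoint identifies its generator. For binary answers, the same holds for sample complexity in the probably approximately correct (PAC) model. The constants do not depend on the rollout length or on the alphabet, which may be infinite. The largest routing block therefore characterizes the largest factor by which trajectories help on any subproblem. In the PAC model, we reduce routing blocks to exactly two unavoidable families. We also show that one step of an $M$-step trajectory always retains an $\Omega(1/(M\log M))$ share of that factor, and that this is tight. Online, two steps together can be exponentially more useful than either one.

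## 1 INTRODUCTION

A next-token rule turns a prompt into a trajectory whose last token is the answer. A learner that must predict answers can be trained on answers alone or on whole trajectories, and the second protocol can be far cheaper (Joshi et al., 2025; Hanneke et al., 2026; Doron-Arad et al., 2026). We call the ratio of the two costs the feedback gap.

Anonymous (2027) exhibits a gap after only two steps. In that shared-address construction, the first token names an $r$-bit address and the second reads one requested bit of it. With $d$ independent addresses, endpoint feedback costs $dr$ mistakes and trajectory feedback costs $d$. Hidden routing is thus sufficient for a gap.

We ask whether it is necessary. A general class has no designated addresses, and a good trajectory learner might combine many weak clues, none of which identifies the target. We show that such a learner always implies a part of the problem in which a single clue does identify the target. That part displays the whole gap, up to a constant.

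Our contributions are as follows:

1. **Inverse theorems.** The endpoint Littlestone dimension is at most a constant times the trajectory mistake bound times the dimension of the largest routing block. The analogous inequality holds for Natarajan dimension and sample complexity. Both are tight.
2. **A characterization of the gap.** Routing dimensions determine the largest gap over all subproblems, online and, for binary answers, in the PAC model.
3. **Two unavoidable blocks.** Every large PAC gap with binary answers contains a block of the shared-address construction or a second, one-sided family. Neither family can be omitted.
4. **The value of one step.** In the PAC model, the largest gap of the full trajectory exceeds that of the best single step by a factor $\Theta(M\log M)$ in the worst case. Online, no bound depending only on $M$ holds.

Section 3 defines routing blocks. Section 4 gives the inverse theorems and their consequences. Section 5 compares single steps with full trajectories. Complete proofs are in the appendices.

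## 2 Related Work

Earlier work bounds the cost of each protocol, constructs classes that separate them, and measures the value of extra supervision statistically. Our proofs draw on a separate line of combinatorial work.

**Autoregressive composition.** Joshi et al. (2025) introduce the PAC model, and Hanneke et al. (2026) classify how its endpoint sample complexity can grow with the rollout length $M$. For a base class of Littlestone dimension $d$, Doron-Arad et al. (2026) prove a trajectory mistake bound of $d$ over any alphabet and an endpoint bound of $O(d\log(dM))$ over two tokens. The closest work is Anonymous (2027), which proves $O(d\log(KM))$ over $K$ tokens and shows that the $\log K$ term is needed. Li (2026) treats arbitrary alphabets when the whole trajectory must be predicted.

**The value of extra feedback.** Altabaa et al. (2025) measure chain-of-thought supervision by an information quantity that depends on the target and the prompt distribution. Trajectories are also a form of privileged information (Vapnik & Vashist, 2009). Its value has been studied for empirical risk minimization (Sharoni & Sabato, 2023) and through PAC-Bayesian analysis (Bokov et al., 2026). We compare optimal distribution-free learners.

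**Combinatorial tools.** We use the Sauer–Shelah lemma (Sauer, 1972; Shelah, 1972) and its tree form (Bhaskar, 2021). Our online potential adapts the density-restoring step of Göös et al. (2016). Our batch argument uses shattering in the sense of partial concept classes (Alon et al., 2021). The one-sided family adds a readout to the class with which Daniely et al. (2015) separate empirical risk minimizers.

**The missing converse.** The alphabet-based endpoint bounds are vacuous for infinite alphabets, and the separations concern specially built classes. To our knowledge, no earlier result says what a class with a large gap must contain.

## 3 Feedback Protocols and Routing Blocks

We fix the prediction task and vary only what is revealed about each rollout. Logarithms are base two, and $C$ denotes a universal constant that may change between statements.

### 3.1 Rollouts, Feedback, and the Gap

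Let $\Sigma$ be a finite or countably infinite alphabet, and fix $M\ge2$. On a prompt $x\in\Sigma^*$, a generator $f:\Sigma^*\to\Sigma$ produces $y_t=f(xy_1\cdots y_{t-1})$ for $t\in[M]$. Its endpoint is $f^{\mathsf{e2e}}(x)=y_M$.

A *feedback rule* $\varphi$ is a function of the trajectory from which $y_M$ can be recovered. Write $\varphi_f(x)$ for its value on the rollout of $f$ from $x$. The rule $\mathsf{e2e}$ reveals $y_M$, and $\mathsf{CoT}$ reveals $(y_1,\dots,y_M)$. For $t<M$, the *step-$t$* rule reveals $(y_t,y_M)$.

A *problem* $P=(\mathcal F,X)$ consists of a nonempty class of generators and a nonempty set of prompts; the usual setting is $X=\Sigma^*$. A *subproblem* $Q\subseteq P$ restricts both. Let $P^{\mathsf{e2e}}$ be the class of endpoint maps on $X$. We assume that the problem under study has at least two endpoint maps.

The learner always predicts the endpoint of an unknown $f\in\mathcal F$ under zero–one loss. Let $\mathrm{mb}_\varphi(P)$ be the optimal deterministic mistake bound when $\varphi_f(x)$ is revealed after each prediction. Let $n_\varphi(P)$ be the least number of independent examples $(x,\varphi_f(x))$ that ensures error at most $1/8$ with probability at least $99/100$, for every target and prompt distribution. PAC learners may be randomized and improper. We replace a cost of $0$ by $1$ and define the *hereditary gaps*

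$$\Gamma^{\mathrm{on}}_\varphi(P)=\sup_{Q}\frac{\mathrm{mb}_{\mathsf{e2e}}(Q)}{\mathrm{mb}_\varphi(Q)},\qquad \Gamma^{\mathrm{PAC}}_\varphi(P)=\sup_{Q}\frac{n_{\mathsf{e2e}}(Q)}{n_\varphi(Q)},$$

where $Q$ ranges over the finite subproblems of $P$. Taking subproblems prevents a hard part with uninformative trajectories from masking a gap elsewhere.

### 3.2 Routing Blocks and Their Dimensions

A class *shatters* a complete binary tree if each internal node carries an input and two distinct edge labels, and each root-to-leaf path agrees with some member. The Littlestone dimension $\mathrm{Ldim}$ is the supremum of the shattered depths. It equals the optimal deterministic mistake bound under ordinary label feedback (Littlestone, 1988; Daniely et al., 2015).

A *$q$-cube* consists of prompts $x_1,\dots,x_q$, tokens $c_j^0\ne c_j^1$, and generators $(f_\sigma)_{\sigma\in\{0,1\}^q}$ with $f_\sigma^{\mathsf{e2e}}(x_j)=c_j^{\sigma_j}$. The Natarajan dimension $\mathrm{Ndim}(P^{\mathsf{e2e}})$ is the supremum of the $q$ for which $P$ contains a $q$-cube.

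Within a subproblem, the feedback of a member on a prompt is *private* if no other member has the same feedback on that prompt.

**Definition 3.1 (Routing block).** A finite subproblem is a *routing block* for $\varphi$ if each of its prompts $x$ has a default token $b_x$ such that every member with $f^{\mathsf{e2e}}(x)\ne b_x$ has private feedback on $x$. The *routing dimensions* $\rho^{\mathrm L}_\varphi(P)$ and $\rho^{\mathrm N}_\varphi(P)$ are the suprema of $\mathrm{Ldim}(Q^{\mathsf{e2e}})$ and $\mathrm{Ndim}(Q^{\mathsf{e2e}})$ over routing blocks $Q\subseteq P$.

Private feedback serves as an address. A learner can predict the defaults until it is wrong once, and it then knows the target. Two generators with different endpoints on one prompt form a block, so $1\le\rho^{\mathrm N}_\varphi\le\rho^{\mathrm L}_\varphi$.

A *$k$-block* is a $k$-cube in which $f_\sigma$ has private feedback on $x_j$ whenever $\sigma_j=1$. After renaming bits, $\rho^{\mathrm N}_\varphi(P)\ge k$ holds exactly when $P$ contains a $k$-block. A $k$-block is *eager* if all its feedback is private. It is *lazy* if, for each $j$, the members with $\sigma_j=0$ all have the same feedback on $x_j$. With distinct routing tokens $a_\sigma$, both occur at $M=2$:

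| Block | Trajectory on $x_j$ if $\sigma_j=0$ | Trajectory on $x_j$ if $\sigma_j=1$ |
|---|---|---|
| Eager | $(a_\sigma,0)$ | $(a_\sigma,1)$ |
| Lazy | $(0,0)$ | $(a_\sigma,1)$ |

The first row is one block of the shared-address construction.

## 4 Inverse Theorems and Learning Bounds

Both inverse theorems rest on one dichotomy. Feedback shared by many generators teaches the learner little. Feedback shared by few generators becomes private in a random subclass.

### 4.1 Online Mistake Bounds

**Theorem 4.1 (Online Inverse Theorem).** *For every problem $P$ and feedback rule $\varphi$,*

$$\mathrm{Ldim}(P^{\mathsf{e2e}})\le100\,\mathrm{mb}_\varphi(P)\,\rho^{\mathrm L}_\varphi(P).$$

*Proof sketch.* Track the leaves of a shattered tree that agree with the history, using a potential that rewards density in a subtree. In the best subtree, find $2^k$ large sets of leaves arranged as a tree of depth $k$. If some feedback value contradicts the learner and has mass $2^{-O(k)}$, it forces a mistake at a potential cost of $O(k)$. Otherwise, random representatives of the $2^k$ sets form a routing block. Appendix A gives the proof.

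When the base class has finite Littlestone dimension, the address can be taken to be one token together with its position.

**Theorem 4.2 (Token Addresses).** *Let $P=(\mathcal F,\Sigma^*)$ and $\mathrm{Ldim}(\mathcal F)=d<\infty$. Suppose $\mathrm{Ldim}(P^{\mathsf{e2e}})>50dk$ for an integer $k\ge1$. Then there are a reference generator $g$ and a finite $Q\subseteq P$ with $\mathrm{Ldim}(Q^{\mathsf{e2e}})\ge k$ such that the following holds. On each prompt of $Q$, every member either has the trajectory of $g$, or first departs from it with a pair (step, token) that is the first departure of no other member.*

Over $K$ tokens there are only $(K-1)M$ possible departures. At the root of a shattered tree of depth $k$, at least $2^{k-1}$ members must depart. Theorem 4.2 therefore recovers the $O(d\log(KM))$ bound of Anonymous (2027), with a larger constant, and remains informative when $K=\infty$.

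### 4.2 Realizable PAC Bounds

In the batch setting we must extract a full cube, and the learner makes no predictions that could serve as defaults.

**Theorem 4.3 (PAC Inverse Theorem).** *For every problem $P$ and feedback rule $\varphi$,*

$$\mathrm{Ndim}(P^{\mathsf{e2e}})\le2^{11}\,n_\varphi(P)\,\rho^{\mathrm N}_\varphi(P).$$

*Proof sketch.* Draw the target uniformly from a $q$-cube. A one-sided form of the Sauer–Shelah lemma shows that, in the absence of a $k$-block, most examples have feedback from a list of $2^{O(k)}$ values per prompt. A distribution-free learner must succeed on those examples alone. It then recovers most of the $q$ target bits from $O(nk)$ bits, so $q=O(nk)$. Appendix B gives the proof.

Theorems 4.1 and 4.3 are tight up to constants for all values of their two factors. At $M=2$, the shared-address class with $r=\lfloor\log(K-2)\rfloor$ has both endpoint dimensions $dr$, trajectory mistake bound $d$, and trajectory sample complexity $\Theta(d)$ (Anonymous, 2027, Theorem 4.1 and Corollaries 4.3–4.4). Its routing dimensions lie between $r$ and $1+\log K$, because a block of dimension $k$ needs $2^{k-1}$ different first tokens.

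### 4.3 Characterizing the Gap

Each routing block is itself a subproblem with a gap, so the inverse theorems have converses.

**Corollary 4.4.** *For every problem $P$ and feedback rule $\varphi$,*

$$\rho^{\mathrm L}_\varphi(P)\le\Gamma^{\mathrm{on}}_\varphi(P)\le100\,\rho^{\mathrm L}_\varphi(P).$$

*If the endpoints take at most $A$ values, then*

$$\rho^{\mathrm N}_\varphi(P)/C\le\Gamma^{\mathrm{PAC}}_\varphi(P)\le C\,\rho^{\mathrm N}_\varphi(P)\log A.$$

The proof is in Appendix B.3. Only the number of answers enters the second bound, and the number of intermediate tokens is unrestricted. For binary answers it follows that $\Gamma^{\mathrm{PAC}}_\varphi=O(\Gamma^{\mathrm{on}}_\varphi)$. Feedback that never helps much online cannot help much in batch learning.

### 4.4 Two Unavoidable Blocks

A $k$-block places no condition on feedback with the default endpoint. At a polynomial cost in dimension, this freedom disappears.

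**Theorem 4.5 (Eager or Lazy).** *Every $q$-block with $q\ge Ck^3$ contains an eager $k$-block or a lazy $k$-block. For every $q$, some $q$-block contains eager and lazy blocks only of dimension $O(\sqrt q)$.*

*Proof sketch.* If feedback on the default side is often rare, random representatives give an eager block. Otherwise it has short lists, and a recursive count finds many coordinates on which one listed value can be fixed. The limiting example assigns random $\lceil\sqrt q\rceil$-bit tokens to the default side. Appendix C gives both arguments.

An eager block contains no lazy $2$-block, and a lazy block contains no eager $2$-block. Both families are therefore needed.

With finitely many answers, endpoint PAC learnability is equivalent to finite Natarajan dimension (Ben-David et al., 1995). Theorems 4.3 and 4.5 thus give a criterion over arbitrary alphabets.

**Corollary 4.6.** *Suppose a problem has finitely many possible answers and is PAC learnable from trajectories. It is PAC learnable from endpoints if and only if its eager and lazy blocks have bounded dimension.*

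## 5 The Value of a Single Step

Corollary 4.4 reduces comparisons between feedback rules to comparisons between blocks. We use it to ask whether a trajectory can be much more useful than each of its steps. A subscript $t$ denotes the step-$t$ rule.

**Theorem 5.1 (One Step in the PAC Model).** *For every problem $P$,*

$$\max_{t<M}\rho^{\mathrm N}_t(P)\le\rho^{\mathrm N}_{\mathsf{CoT}}(P)\le CM\log M\cdot\max_{t<M}\rho^{\mathrm N}_t(P).$$

*For all $M\ge3$ and $v\ge4$, some problem with binary answers has $\rho^{\mathrm N}_t=O(v)$ for every $t<M$ and $\rho^{\mathrm N}_{\mathsf{CoT}}=\Omega(vM\log M)$.*

*Proof sketch.* If no step has a $k$-block, then in a $q$-cube each step has a list of $2^{O(k\log(eq/k))}$ values that misses few examples. The $M-1$ lists cannot encode most of the $2^{q-1}$ addresses on a prompt unless $q=O(kM\log M)$. Unions of half-spaces attain this bound. Appendix D gives the proof.

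For binary answers, some fixed step therefore has hereditary PAC gap $\Omega(\Gamma^{\mathrm{PAC}}_{\mathsf{CoT}}/(M\log M))$. The online analogue fails with two hidden steps.

**Theorem 5.2 (Two Steps Online).** *For every integer $R\ge1$, there is a problem with $M=3$ and binary answers such that*

$$\Gamma^{\mathrm{on}}_{\mathsf{CoT}}\ge R,\qquad \Gamma^{\mathrm{on}}_t\le100(3+\log R)\quad(t=1,2).$$

*Proof sketch.* The endpoints are thresholds, and each positive example emits its address at a randomly assigned step. A block for one step forces a large monochromatic submatrix of that assignment. Appendix D.3 gives the proof.

## 6 Conclusion

Every large online feedback gap is witnessed, within a constant factor, by a subproblem in which one non-default example identifies the generator. The same holds in the PAC model with binary answers, where the witnesses reduce to eager and lazy blocks.

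Three quantitative questions remain. Our PAC characterization is at fixed accuracy and confidence, and it loses a factor $\log A$ with $A$ answers, so it does not cover unbounded answer sets. The optimal exponent in Theorem 4.5 lies between $2$ and $3$. Finally, we do not know whether the exponential separation in Theorem 5.2 is the largest possible.

## AI USE STATEMENT

An AI system produced the results and the text. No claim relies on a numerical experiment.

## A Proofs for the Online Inverse Theorems

Write $\binom m{<k}=\sum_{i<k}\binom mi$. We use the standard estimate $\sum_{i\le k}\binom mi\le(em/k)^k$ for $1\le k\le m$.

### A.1 Extracting a Subtree

The first lemma is the tree form of the Sauer–Shelah lemma. We include its proof for completeness.

**Lemma A.1.** *If $W\subseteq\{0,1\}^m$ and $|W|>\binom m{<k}$, then $W$ contains $2^k$ strings whose prefix tree, after suppressing nodes with one child, is the complete binary tree of depth $k$.*

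*Proof.* Induct on $m$. The case $k=0$ is immediate, and the case $m=0<k$ is vacuous. Split $W$ by its first bit. If either part has more than $\binom{m-1}{<k}$ elements, apply induction to it. Otherwise, Pascal's identity shows that both parts have more than $\binom{m-1}{<k-1}$ elements. Join the two resulting trees of depth $k-1$. ∎

Fix a tree of depth $q$ shattered by $P^{\mathsf{e2e}}$, and a realizing generator $f_\sigma$ for each leaf $\sigma$. These generators are distinct. For a set $V$ of leaves and a node $v$ of height $h(v)$, let $V_v$ be the leaves of $V$ at or below $v$. For nonempty $V$, define

$$\Phi(V)=\max_{v:\,V_v\ne\emptyset}\Big(\log|V_v|-\tfrac12h(v)\Big).$$

The set of all leaves has potential $q/2$, and a singleton has potential $0$.

**Lemma A.2.** *Let $k\ge1$ and $\Phi(V)>7k$. For each prompt $x$, let $\psi_x$ be a function defined on some subset of $V$. Then one of the following holds.*

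1. *Some nonempty fiber $V'$ of some $\psi_x$ has $\Phi(V')\ge\Phi(V)-18k$.*
2. *There are $U\subseteq V$ and a finite prompt set $X'$ such that the endpoints of $\{f_\sigma:\sigma\in U\}$ shatter a tree of depth $k$ on $X'$, and each $\psi_x$ with $x\in X'$ is injective on the part of $U$ where it is defined.*

*Proof.* Let $v$ attain $\Phi(V)$, and let $\mu$ be uniform on $V_v$. Since $\Phi(V)\le h(v)/2$, we have $h(v)>m:=14k$. Maximality of $v$ gives $\mu(V_w)\le2^{-7k}$ for every node $w$ that lies $m$ levels below $v$.

Let $W$ consist of those $w$ with $\mu(V_w)\ge2^{-m-1}$. They carry mass at least $1/2$, so

$$|W|\ge2^{7k-1}\ge64^k>(14e)^k\ge\binom m{<k}.$$

Lemma A.1 selects $2^k$ nodes of $W$. Let $X'$ be the set of prompts at their $2^k-1$ branching nodes.

If a fiber of some $\psi_x$ with $x\in X'$ has $\mu$-mass at least $2^{-18k}$, evaluating its potential at $v$ gives the first alternative. Otherwise, draw one uniform leaf from each selected $V_w$, independently, and call the resulting set $U$. Every outcome shatters a tree of depth $k$ on $X'$.

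Fix two selected nodes and a prompt $x\in X'$. Given the first leaf, the second lies in the same fiber of $\psi_x$ with probability at most $2^{-18k}2^{m+1}\le2^{-3k}$. There are fewer than $2^{3k}$ such triples, so some outcome has no collision. ∎

### A.2 Proof of Theorem 4.1

We may assume that $c=\mathrm{mb}_\varphi(P)$ and $\rho=\rho^{\mathrm L}_\varphi(P)$ are finite. Put $k=\rho+1$, and fix a deterministic learner that makes at most $c$ mistakes. Suppose a tree of depth $q>50ck$ is shattered.

We construct histories of $i$ consecutive mistakes, together with nonempty leaf sets $V_i$ consistent with them, such that

$$\Phi(V_i)\ge q/2-18ki.\tag{1}$$

Start with all leaves. For $i\le c$, the right side of (1) exceeds $7k$. Let $b_x$ be the learner's prediction if the next prompt is $x$. Set $\psi_x(\sigma)=\varphi_{f_\sigma}(x)$ for those $\sigma\in V_i$ with $f_\sigma^{\mathsf{e2e}}(x)\ne b_x$, and apply Lemma A.2.

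Feedback determines the endpoint, so a leaf in the domain of $\psi_x$ shares its feedback with no leaf of $V_i$ outside that domain. The second alternative would therefore give a routing block of Littlestone dimension at least $k>\rho$.

Hence the first alternative holds for some prompt $x$. Present $x$, reveal the common feedback of the fiber, and call that fiber $V_{i+1}$. The learner errs, and (1) is preserved.

Any fixed target from $V_{c+1}$ now produces $c+1$ mistakes, a contradiction. Thus $q\le50ck\le100c\rho$. ∎

### A.3 Proof of Theorem 4.2

Fix a shattered endpoint tree of depth $q>50dk$, and note that $d\ge1$. We maintain leaf sets satisfying (1) whose base classes $\mathcal F_i=\{f_\sigma:\sigma\in V_i\}$ have $\mathrm{Ldim}(\mathcal F_i)\le d-i$. For $i\le d$ we have $\Phi(V_i)>7k$.

At each context $z$, at most one token $a$ has a fiber $\{f\in\mathcal F_i:f(z)=a\}$ with the same dimension as $\mathcal F_i$, since two such fibers would shatter a deeper tree. Let $g(z)$ be that token, or any token if none exists. This is Littlestone's standard optimal algorithm.

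For $\sigma\in V_i$, let $\psi_x(\sigma)=(t,a)$ if the trajectory of $f_\sigma$ on $x$ first differs from that of $g$ at step $t$, where it emits $a$. Leave $\psi_x(\sigma)$ undefined if the trajectories agree.

The second alternative of Lemma A.2 is the desired conclusion. In the first, all generators in the fiber emit the same token $a\ne g(z)$ at the same context $z$. Their base dimension is therefore smaller, and the fiber can serve as $V_{i+1}$.

If the first alternative occurred $d$ times, $\mathcal F_d$ would have dimension $0$. Then $V_d$ would be a singleton, contradicting $\Phi(V_d)>7k$. ∎

## B Proofs for the PAC Inverse Theorem

We identify a binary string with the set of its ones.

### B.1 One-Sided Counting and Rare Feedback

Let $\mathcal S$ be a family of subsets of an $m$-element set $I$, with a marked part $S(s)\subseteq s$ for each $s\in\mathcal S$. Say that $J\subseteq I$ is *shattered with marks* if, for every $T\subseteq J$, some $s\in\mathcal S$ satisfies $s\cap J=T\subseteq S(s)$.

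**Lemma B.1.** *If no $k$-element set is shattered with marks, then*

$$\sum_{s\in\mathcal S}2^{|S(s)|}\le2^m\binom m{<k}.$$

*Proof.* The sum counts pairs $(s,E)$ with $E\subseteq S(s)$. Group them by $D=s\setminus E$. The group of $D$ is in bijection with

$$\mathcal E_D=\{E\subseteq I\setminus D:\ D\cup E\in\mathcal S,\ E\subseteq S(D\cup E)\}.$$

If $\mathcal E_D$ shatters $J$ in the ordinary sense, then $J\cap D=\emptyset$, and the sets $D\cup E$ shatter $J$ with marks. The Sauer–Shelah lemma therefore gives $|\mathcal E_D|\le\binom m{<k}$ for each of the $2^m$ sets $D$. ∎

Now fix a $q$-cube and write $\varphi_j(\sigma)=\varphi_{f_\sigma}(x_j)$. Let $p_j(\sigma)$ be the fraction of $\sigma'\in\{0,1\}^q$ with $\varphi_j(\sigma')=\varphi_j(\sigma)$. Unless stated otherwise, $j$ and $\sigma$ are independent and uniform.

**Lemma B.2 (Rare feedback).** *Let $b\in\{0,1\}$, $1\le k\le m\le q$, and $\Lambda=k\log(em/k)$. Then one of the following holds.*

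1. *The cube contains a $k$-cube within which $f_\sigma$ has private feedback on $x_j$ whenever $\sigma_j=b$.*
2. $\Pr[\sigma_j=b\text{ and }p_j(\sigma)\le2^{-5\Lambda}]\le2\Lambda/m$.

*Proof.* By symmetry take $b=1$, and suppose the first alternative fails. Put $B=2^\Lambda$. Then $B\ge\sum_{i\le k}\binom mi>m$ and $B>2^k$.

Fix $I\subseteq[q]$ of size $m$, and let

$$S(\sigma)=\{j\in I:\sigma_j=1,\ p_j(\sigma)\le B^{-5}\}.$$

For $T\subseteq J\subseteq I$ with $|J|=k$, define the cell

$$Z(J,T)=\{\sigma:\sigma\cap J=T\subseteq S(\sigma)\}.$$

*Every $J$ has a cell of probability less than $B^{-2}$.* Otherwise, draw $\sigma^T$ uniformly from $Z(J,T)$, independently for all $T\subseteq J$. These strings form a $k$-cube on $J$. For $j\in T$ and $T'\ne T$,

$$\Pr[\varphi_j(\sigma^{T'})=\varphi_j(\sigma^T)]\le B^{-5}/B^{-2}<8^{-k}.$$

There are at most $k4^k<8^k$ triples $(j,T,T')$. Some outcome thus has no collision, which gives the first alternative.

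*Delete the small cells.* Choose one such cell for each $J$, and let $Z$ be their union. Then $\Pr[Z]\le\binom mkB^{-2}\le1/m$.

Let $\mathcal S=\{\sigma\cap I:\sigma\notin Z\}$. Mark each $s\in\mathcal S$ by a largest set $S(\sigma)$ among the $\sigma\notin Z$ with $\sigma\cap I=s$. No $J$ of size $k$ is shattered with marks, because one of its witnesses would lie in its deleted cell.

*Count the marks.* Put $Y=|S(\sigma)|$ outside $Z$ and $Y=0$ on $Z$. Each pattern on $I$ has probability $2^{-m}$, so Lemma B.1 gives

$$\mathbb E\,2^Y\le1+\binom m{<k}\le B.$$

Jensen's inequality gives $\mathbb EY\le\Lambda$. Hence $\mathbb E|S(\sigma)|\le\Lambda+m\Pr[Z]\le2\Lambda$. Averaging over $I$ proves the second alternative. ∎

For $m=1024k$ we have $\Lambda<12k$. Put $L=2^{60k}$. In the rest of this appendix and in Appendix C, call $\varphi_j(\sigma)$ *rare* if $p_j(\sigma)\le1/L$, and *common* otherwise. Each prompt has fewer than $L$ common values, and the second alternative implies

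$$\Pr[\sigma_j=b\text{ and }\varphi_j(\sigma)\text{ is rare}]\le1/32.\tag{2}$$

### B.2 Proof of Theorem 4.3

We may assume that $n=n_\varphi(P)$ and $\rho=\rho^{\mathrm N}_\varphi(P)$ are finite. Put $k=\rho+1\le2\rho$, and fix a $q$-cube in $P$. It suffices to show $q\le1024nk$, so we may assume $q\ge1024k$.

There is no $k$-block, so (2) holds for both values of $b$. Let $H(\sigma)$ be the set of $j$ for which $\varphi_j(\sigma)$ is common. By Markov's inequality, at least half of all $\sigma$ have $|H(\sigma)|\ge7q/8$. Call these targets good.

Draw $\sigma$ and $j_1,\dots,j_n$ independently and uniformly. Run an $n$-sample learner on the examples $(x_{j_i},\varphi_{j_i}(\sigma))$. Let $E$ be the event that all $n$ feedback values are common and the output is correct on at least $3q/4$ of the cube's prompts.

For a good target, all sampled indices lie in $H(\sigma)$ with probability at least $(7/8)^n$. Conditioned on this, they are independent and uniform on $H(\sigma)$. The PAC guarantee applies to that distribution. With probability at least $0.99$, the output is then correct on at least $(7/8)^2q>3q/4$ prompts. Thus

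$$\Pr[E]\ge\tfrac12\cdot0.99\cdot(7/8)^n\ge4^{-n}.$$

For an upper bound, fix the indices and the learner's randomness. Common feedback can produce at most $L^n$ outputs. By Hoeffding's inequality, each fixed output is correct on at least $3q/4$ prompts for at most an $e^{-q/8}$ fraction of targets. Hence $\Pr[E]\le L^ne^{-q/8}$.

Together, the two bounds give $q\le8n\ln(4L)\le344nk$. ∎

### B.3 Proof of Corollary 4.4

A routing block is learned with at most one mistake under $\varphi$, whereas its endpoint mistake bound is its Littlestone dimension. This gives the online lower bound. Theorem 4.1, applied to each subproblem, gives the upper bound. Subproblems with a single endpoint map have both ratios equal to $1$.

On a $k$-block, output the defaults unless a non-default example identifies the target. If the defaults have error greater than $1/8$, then $35$ samples contain no such example with probability at most $(7/8)^{35}<1/100$. Thus $n_\varphi\le35$. Endpoint learning of a $k$-cube needs $\Omega(k)$ samples (Ehrenfeucht et al., 1989), which gives the PAC lower bound.

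At our fixed accuracy and confidence, a class with $A$ labels and Natarajan dimension $N\ge1$ is learnable from $O(N\log A)$ examples (Ben-David et al., 1995; Daniely et al., 2015). Combining this with Theorem 4.3 on each subproblem gives the upper bound. ∎

## C Proofs for the Two Unavoidable Blocks

### C.1 Finding an Eager or Lazy Block

The counting recursion below follows the method of Pajor (1985) and Alon et al. (1997).

Fix a $q$-block with $q\ge1024k$ that contains no eager $k$-block and no lazy $k$-block. We show that $q=O(k^3)$.

Apply Lemma B.2 with $b=0$ and $m=1024k$. Feedback with $\sigma_j=1$ is already private, so the first alternative would be an eager block. Hence (2) holds for $b=0$.

At least half of all $\sigma$ therefore have at most $q/16$ coordinates with $\sigma_j=0$ and rare feedback. There are at most $(16e)^{q/16}\le2^{3q/8}$ possible sets of such coordinates. Some family $V$ with $|V|\ge2^{5q/8-1}$ thus has the same such set $S$ for all its members.

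Consider pairs $(J,\tau)$, where $J\subseteq[q]$ and each $\tau_j$, for $j\in J$, is a common feedback value on $x_j$ with endpoint $c_j^0$. Say that $U\subseteq V$ *supports* $(J,\tau)$ if, for every $T\subseteq J$, some $\sigma\in U$ satisfies

$$\sigma\cap J=T,\qquad\varphi_j(\sigma)=\tau_j\quad\text{for all }j\in J\setminus T.$$

Let $N(U)$ count the supported pairs. The empty pair gives $N(U)\ge1$ for nonempty $U$. A supported pair with $|J|\ge k$ gives a lazy $k$-block, so

$$N(V)\le(qL)^k.\tag{3}$$

Suppose $|U|\ge2^{q/2}$. By subadditivity of entropy, some coordinate $j$ has entropy at least $1/2$ under the uniform distribution on $U$. Both of its values then have frequency at least $1/10$. In particular $j\notin S$, so every member of $U$ with $\sigma_j=0$ has common feedback on $x_j$. For some common value $a$ with endpoint $c_j^0$, the sets

$$U'=\{\sigma\in U:\sigma_j=1\},\qquad U''=\{\sigma\in U:\varphi_j(\sigma)=a\}$$

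both have size at least $|U|/(10L)\ge2^{-64k}|U|$.

No pair supported by $U'$ or $U''$ uses coordinate $j$. Every pair supported by either is supported by $U$. If both support a pair, then $U$ also supports its extension by $\tau_j=a$. Hence $N(U)\ge N(U')+N(U'')$.

By induction on $i\ge1$, the bound $|U|\ge2^{q/2+64k(i-1)}$ implies $N(U)\ge2^i$. Applying this to $V$ and using (3) gives

$$\frac{q/8-1}{64k}\le\log N(V)\le k(60k+\log q).$$

This forces $q=O(k^3)$ and proves the first part of Theorem 4.5. ∎

### C.2 Realizing a Table of Trajectories

The remaining constructions prescribe a trajectory for each generator on each of finitely many prompts. Every such table is realizable. Choose distinct prompts of equal length ending in $1$. Define each generator as prescribed on the contexts along its own trajectories, and let it output $0$ elsewhere. Contexts from different prompts are distinct, so there is no conflict.

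All other prompts have endpoint $0$. A longer prompt makes its last query beyond the lengths in the table. A shorter prompt is padded with zeros and never acquires a designated prefix. An undesignated prompt of the same length has no such prefix either. The routing dimensions of our examples are therefore the same on all of $\Sigma^*$ as on the designated prompts.

### C.3 A Block with No Large Eager or Lazy Part

Let $M=2$ and $\ell=\lceil\sqrt q\rceil$. On $x_j$, let $f_\sigma$ emit $(a_\sigma,1)$ if $\sigma_j=1$, and $(u_{j,\sigma},0)$ otherwise. The tokens $u_{j,\sigma}$ are independent and uniform in a set of size $2^\ell$. Every outcome is a $q$-block for $\mathsf{CoT}$.

An eager $k$-block needs $2^{k-1}$ different trajectories with endpoint $0$ on each prompt, so $k\le\ell+1$.

Now put $k=4\ell$. In a lazy $k$-block, the shared trajectories must have endpoint $0$. Fix its coordinate set $J$ and its shared tokens. There are at most $2^q2^{\ell k}\le2^{5\ell^2}$ choices.

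At least $2^{k-1}\ge8$ patterns on $J$ have at least $k/2$ zeros. For each, a generator with that pattern and the required tokens exists with probability at most $2^{q-\ell k/2}\le2^{-\ell^2}$. These events concern disjoint sets of generators, so they are independent.

A lazy $k$-block thus exists with probability at most $2^{5\ell^2-8\ell^2}<1$. Any larger lazy block would contain one. This proves the second part of Theorem 4.5. ∎

## D Proofs for Single-Step Feedback

### D.1 The Inequalities in Theorem 5.1

Private step-$t$ feedback implies a private trajectory, which gives the first inequality.

For the second, assume that $k=1+\max_t\rho_t^{\mathrm N}(P)$ is finite, and fix a $q$-block for $\mathsf{CoT}$ with $q\ge k$. Apply Lemma B.2 to each step-$t$ rule, with $b=1$, $m=q$, and $\Lambda=k\log(eq/k)$. The first alternative is excluded by the choice of $k$.

For each $j$ and $t$, list the step-$t$ feedback values on $x_j$ that have probability greater than $2^{-5\Lambda}$. Each list has at most $2^{5\Lambda}$ entries. The probability that $\sigma_j=1$ and some step is unlisted is at most $2M\Lambda/q$.

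When $\sigma_j=1$, the $M-1$ feedback values determine the trajectory, and hence $\sigma$. For each $j$, at most $2^{5M\Lambda}$ such strings have every step listed. Consequently,

$$\frac12=\Pr[\sigma_j=1]\le\frac{2M\Lambda}{q}+2^{5M\Lambda-q}.$$

If $q\ge8M\Lambda$, the right side is at most $1/4+2^{-6}$, which is impossible. Thus $q/k<8M\log(eq/k)$, and $q=O(kM\log M)$. ∎

### D.2 Tightness of Theorem 5.1

Csikós et al. (2018, Theorem 1) prove that, for $v\ge4$ and $s\ge2$, unions of $s$ half-spaces in $\mathbb R^v$ shatter a set of $\Omega(vs\log s)$ points. Take $s=M-1$ and identify this set with $[q]$. Write each $\sigma\subseteq[q]$ as a union $H_1(\sigma)\cup\dots\cup H_{M-1}(\sigma)$ of half-space traces.

On $x_j$, at step $t<M$, let $f_\sigma$ emit $a_\sigma$ if $j\in H_t(\sigma)$, and $0$ otherwise. Let its endpoint be $\sigma_j$. Every trajectory with endpoint $1$ contains $a_\sigma$, so $\rho^{\mathrm N}_{\mathsf{CoT}}=q=\Omega(vM\log M)$.

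Consider a $k$-block for step $t$, with $k\ge2$ and coordinate set $J$. All members with endpoint $0$ have feedback $(0,0)$, so the private side has endpoint $1$. On each prompt, at most one member can have feedback $(0,1)$.

At least $2^k-k\ge2^{k-1}$ members therefore satisfy $\sigma\cap J=H_t(\sigma)\cap J$, and these traces are distinct. Half-spaces have VC dimension $v+1$, so $2^{k-1}\le\sum_{i\le v+1}\binom ki$. This gives $k\le2v+3$. ∎

### D.3 Proof of Theorem 5.2

Put $N=2^R$ and $p=2R+1$. Choose $\chi:[N]^2\to\{1,2\}$ with no monochromatic $p\times p$ submatrix. It exists by the random-coloring argument of Erdős (1947), since the expected number of such submatrices is at most $2N^{2p}2^{-p^2}=2^{1-p}<1$.

For $i,j\in[N]$, give $f_i$ the following trajectory on $x_j$:

$$\begin{cases}(0,0,0),&i<j,\\ (a_i,0,1),&i\ge j\text{ and }\chi(i,j)=1,\\ (0,a_i,1),&i\ge j\text{ and }\chi(i,j)=2.\end{cases}$$

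This is a routing block for $\mathsf{CoT}$ with all defaults $0$. Its endpoints are $2^R$ distinct thresholds, which have Littlestone dimension $R$ by binary search. Hence $\Gamma^{\mathrm{on}}_{\mathsf{CoT}}\ge R$.

Consider a routing block for step $t$ with Littlestone dimension $k\ge2$, and put $s=2^k$. It has members $i_1<\dots<i_s$ with distinct endpoint maps on its prompts. For each $2\le u\le s$, it therefore contains a prompt $x_{j_u}$ with $i_{u-1}<j_u\le i_u$.

Take the $s/4$ prompts with $3\le u\le s/4+2$. On each, members $i_1$ and $i_2$ share the feedback $(0,0)$, so the default is $0$. The $s/2$ members $i_w$ with $w>s/2$ have endpoint $1$ on all these prompts. Those with $\chi(i_w,j_u)\ne t$ have feedback $(0,1)$, so there is at most one of them per prompt.

Deleting these exceptions leaves at least $s/4$ members, and hence an $(s/4)\times(s/4)$ submatrix of color $t$. Thus $s/4\le2R$ and $\rho^{\mathrm L}_t\le3+\log R$. Corollary 4.4 completes the proof. ∎
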